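\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{remark}{Remark}

\begin{document}
\title{Bounding Randomized Methods by Hiding the Shift:\\ Sharp Finite-Sum Complexity against Adaptive Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest published methods for averages of $n$ smooth strongly convex functions are analyzed through a shifted objective. Their proofs use two facts: the shift is fixed before the run, and the oracle's answers satisfy an interpolation condition. We determine the best guarantee that these facts allow, over all randomized methods and all sampling rules. Against an oracle that fixes the shift and otherwise answers adaptively, the complexity for condition ratio $\kappa\gg n\gg1$ is asymptotically $\sqrt{n\kappa/3}\,\log\frac1\epsilon$ with gradients and $\sqrt{n\kappa/4}\,\log\frac1\epsilon$ with proximal points. As $\kappa\to\infty$, the relative correction to both formulas has exact order $n^{-1/2}$. It is attained by a new scheme that lets each component rest for $\sqrt n$ steps. The upper bounds also hold in the usual model, where the whole objective is fixed in advance. In that model the sharp constant for arbitrary sampling remains open.
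\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $n\ge2$ and every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$. Let $\xs$ be the minimizer. For $\kappa\gg n$, the randomized oracle complexity of \eqref{prob} has order $\sqrt{n\kappa}\log\frac1\epsilon$ \cite{WS,LZ,Kat}. Our subject is the constant in front.

The smallest published constants are due to Zhou, So and Cheng \cite{ZSC}. They design methods for the shifted components
\[
h_i(x)=f_i(x)-f_i(\xs)-\innr{\nabla f_i(\xs),x-\xs}-\frac\mu2\norm{x-\xs}^2,
\]
which satisfy the interpolation condition
\begin{equation}\label{interp}
h_i(x)-h_i(y)-\innr{\nabla h_i(y),x-y}\ge\frac1{2(L-\mu)}\norm{\nabla h_i(x)-\nabla h_i(y)}^2 .
\end{equation}
Their BS-SAGA has constant $1/\sqrt2$ with gradients, and their BS-Point-SAGA has constant $1/2$ with proximal points. Both draw indices independently and uniformly. A better method might reshuffle, favor stale components, or choose indices after inspecting the answers. How much can be gained?

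We call $\big(\xs,(f_i(\xs),\nabla f_i(\xs))_{i}\big)$ the \emph{shift}. The proofs for both methods use only that the shift is fixed before any index is drawn, and that \eqref{interp} holds among $\xs$ and the points at which $f_i$ was evaluated. They therefore remain valid against an \emph{adaptive oracle}, which fixes the shift and makes up the rest of the objective during the run. We answer the question in this model. Put
\[
c=3\ \text{ for the gradient oracle},\qquad c=4\ \text{ for the proximal point oracle}.
\]
As $n$, $\kappa/n$ and $\log(1/\epsilon)/\log\kappa$ tend to infinity, the optimal number of calls is
\begin{equation}\label{main}
K(\epsilon)=(1+o(1))\sqrt{\frac{n\kappa}{c}}\,\log\frac1\epsilon .
\end{equation}
In more detail:
\begin{itemize}
\item The lower bound covers every randomized method, with no restriction on sampling, query points, memory or computation. Hence no proof built on the two facts above can beat \eqref{main}.
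\item A single scheme attains \eqref{main} for both oracles. The constant of BS-Point-SAGA is thus optimal, and that of BS-SAGA is too large by the factor $\sqrt{3/2}$.
\item Dependent sampling affects the second-order term. If $\epsilon\to0$ and then $\kappa\to\infty$, the factor $1+o(1)$ in \eqref{main} is $1-\Theta(n^{-1/2})$.
\item For fixed objectives and proximal points, we find the exact optimal rate of span methods under independent uniform sampling, for all $n$ and $\kappa$. Our dependent sampling rule beats it when $n$ and then $\kappa$ are large.
\end{itemize}

Section \ref{sec:lemmas} contains the two lemmas behind these results. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:upper} the matching scheme. All proofs are in the appendices.

\subsection{Notations and Definitions}

We write $[n]=\{1,\dots,n\}$, $\one_i$ for the $i$th coordinate vector of $\R^n$, and $\one[\cdot]$ for an indicator. A bar denotes an average over $[n]$. Let
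\[
\ell=L-\mu,\qquad r_i=f_i-\tfrac\mu2\norm{\cdot}^2,\qquad v_i=\nabla r_i(\xs).
\]
Then $r_i$ is convex and $\ell$-smooth, and $\nabla h_i=\nabla r_i-v_i$. For a tuple $\theta\in(\R^d)^n$ and a symmetric $n\times n$ matrix $Q$, define
\[
X(\theta)=-\bar\theta/\mu,\qquad \omega_i(\theta)=\innr{\theta_i,X(\theta)-\theta_i/\ell},\qquad Q[\theta]=\textstyle\sum_{j,k}Q_{jk}\innr{\theta_j,\theta_k}.
\]
Optimality of $\xs$ means $X(v)=\xs$. For $b\in\R^n$ and $\Delta\in\R^d$, the tuple $b\otimes\Delta$ has entries $b_j\Delta$.

The \emph{gradient oracle} maps $(i,x)$ to $(f_i(x),\nabla f_i(x))$. The \emph{proximal point oracle} also takes $\alpha>0$ and additionally returns $\prox_i^\alpha(x)=\arg\min_y\{f_i(y)+\frac\alpha2\norm{y-x}^2\}$. We set $\sigma=\frac12$ for the first oracle and $\sigma=1$ for the second. In both cases
\[
c=4\sigma(2-\sigma)=4(\sigma^2+1-\sigma).
\]

A \emph{randomized method} chooses its queries and its output $\hat x$ as measurable functions of the initial point $x_0$, a private random seed and the earlier answers. An \emph{adaptive oracle} fixes a shift before the run. Each answer may depend on the queries made so far and on the oracle's own randomness. At the end there must almost surely be an instance of \eqref{prob} that has this shift and produces all the answers given. A fixed objective is a special case, and for deterministic methods the two notions have the same worst case. The distinction parallels that between adaptive and oblivious adversaries in online computation \cite{BD}.

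Finally, $K(\epsilon)$ is the least $K$ such that, in every dimension, some randomized method with $K$ calls guarantees $\mE\norm{\hat x-\xs}^2\le\epsilon\norm{x_0-\xs}^2$ against every adaptive oracle.

\subsection{Related Work}

For one function the optimal rate is known. The triple momentum method \cite{TM} contracts by $(1-1/\sqrt\kappa)^2$, Drori and Taylor \cite{DT} proved the matching lower bound, and ITEM \cite{ITEM} is optimal at every horizon. Recent work extends this to composite objectives \cite{Prox} and to other criteria \cite{Dro}.

For finite sums, Woodworth and Srebro \cite{WS} determined the order of the complexity over all randomized methods. Lan and Zhou \cite{LZ} treat span methods with independent sampling, and their lower bound has leading constant $1/4$. Han, Xie and Zhang \cite{HXZ} give order-optimal constructions that allow proximal points. These bounds use fixed objectives, and none matches the constant of a known method.

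On the algorithmic side, the methods of \cite{ZSC} build on SAGA \cite{SAGA} and Point-SAGA \cite{PS}. Semidefinite programs over interpolation inequalities have been used to analyze methods with a prescribed sampling rule \cite{HSR,TB}. The comparison between sampling with and without replacement is studied, at the level of orders, in \cite{MKR,HYMY}. We know of no earlier sharp constant for \eqref{prob} that allows an arbitrary randomized sampling rule.

\section{Estimating and Hiding the Shift}\label{sec:lemmas}

Since $\xs=X(v)$, a method can solve \eqref{prob} by estimating the tuple $v$, and an oracle can resist by hiding it. We give one lemma for each side. Both are proved in Appendix \ref{app:lemmas}.

Suppose that a method holds an estimate $\theta$ with error $e=\theta-v$, and observes $\nabla r_i(y)=\theta_i+\Delta$. For $\tau>0$, let $b_i\in\R^n$ be the coefficient vector of the linear map $\theta\mapsto X(\theta)-(1+\tau)\theta_i/\ell$, and put
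\begin{equation}\label{defI}
I=\innr{e_i+\Delta,\ X(e)-(e_i+\tau\Delta)/\ell}.
\end{equation}

\begin{lemma}[Estimating the shift]\label{lem:est}
Let $Q\succ0$ and $a>0$ satisfy $a\,b_i^\top Q^{-1}b_i\le4\tau/\ell$. Then $e^+=e-\frac a2(Q^{-1}b_i)\otimes\Delta$ satisfies
\[
Q[e^+]+aI\le Q[e]+a\,\omega_i(e).
\]
\end{lemma}

\begin{remark}
This lemma takes the place of the shifted mirror descent lemma and the shifted firm non-expansiveness of \cite{ZSC}. The query will be chosen so that \eqref{interp} controls $I$. The matrix $Q$ may depend on the sampling history, which permits dependent sampling.
\end{remark}

For the oracle, consider subspaces $S_1^-\subset S_1\subseteq S_2^-\subset\dots\subset S_N$, where $S_k$ is spanned by $S_k^-$ and a unit vector $o_k\perp S_k^-$. Let $P_k$ be the projection onto $S_k$. Given one vector $v\in\R^d$ and numbers $\lambda_k,\Gamma_k\ge0$, set $g_k=P_kv-\lambda_ko_k$, $g_{N+1}=v$ and $\Gamma_{N+1}=0$. Define
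\[
r^k(x)=\max\Big\{\sum_{j\le k}p_j\big(\Gamma_j+\innr{g_j,x}\big)-\frac1{2\ell}\Big\lVert\sum_{j\le k}p_jg_j\Big\rVert^2:\ p\ge0,\ \sum_{j\le k}p_j=1\Big\}.
\]

\begin{lemma}[Hiding the shift]\label{lem:hide}
Suppose that for every $k\le N$,
\begin{align}
\ell(\Gamma_k-\Gamma_{k+1})&\ge\lambda_k\max\{0,\lambda_k-\innr{o_k,v}\},\label{H1}\\
\innr{v-g_k,\ \xs-v/\ell}&\ge\Gamma_k.\label{H2}
\end{align}
Then $r=r^{N+1}$ is convex and $\ell$-smooth, $\nabla r(\xs)=v$ and $r(\xs)=\innr{v,\xs}-\norm v^2/(2\ell)$. Moreover, $r$ and $r^k$ have the same values and gradients on $S_k^-$, and on all of $S_k$ if $\lambda_k=0$.
\end{lemma}

\begin{remark}
The maximum over a simplex is the device of Drori and Taylor \cite{DT}. What we need from it is that $r^k$ depends on $v$ only through $P_kv$, and does not depend on later subspaces. An oracle can therefore fix $v$ first and choose the subspaces during the run.
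\end{remark}

\section{Finite-Sum Objectives with Arbitrary Sampling}\label{sec:lower}

Our main result is the following lower bound. The proofs for this section are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Assume that $\varsigma=n^{-1/2}+(n/\kappa)^{1/4}\le1/C$, and let
\[
\delta=(1+C\varsigma)\sqrt{\frac c{n\kappa}} .
\]
For every $K$, every sufficiently large $d$ and every randomized method with $K$ calls, there is an adaptive oracle with $\xs\ne x_0$ and
\[
\mE\norm{\hat x-\xs}^2\ge\tfrac12(1+\delta)^{-K}\norm{x_0-\xs}^2 .
\]
In particular, $K(\epsilon)\ge(1-C\varsigma)\sqrt{n\kappa/c}\,\log\frac1{2\epsilon}$.
\end{theorem}

\noindent{\bf Thought experiment.} The following heuristic explains the construction for $\lambda_k=0$. Let $P^\perp$ project onto the directions not yet shown to the method. Call $y_j=\innr{P^\perp\nabla f_j(\xs),\xs}$ the \emph{level} of component $j$. By \eqref{H2}, the queried component needs a level above a positive threshold, say $1$. The levels sum to zero, so they cannot all stay there. Moving them requires showing new directions, which uses up the hidden part of the shift.

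The oracle is therefore chasing the half-spaces $\{y_i\ge1\}$ inside the hyperplane $\{\sum_jy_j=0\}$, in the sense of Friedman and Linial \cite{FL}. Uniform requests force it to move about $1$ per step. If it always moves to the nearest admissible point, cyclic requests force about $2$. This suggests that shuffling could double the speed.

The oracle can do better. After raising a level, it lowers it again over the next $\sqrt n$ steps. Many small simultaneous moves cost almost nothing in the Euclidean norm, and no component is left with a very negative level. Two difficulties remain. The gradients $\nabla f_j(\xs)$ are fixed in advance, so the movement must be bounded in every direction of $\R^n$ separately. Also, some components may be requested much more often than others.

\subsection{The Chasing Rule}

We handle both difficulties with a short memory $s_t$ and a long memory $z_t$ of the requests. Let $\vartheta=n^{-1/2}\le\frac12$, let $0<\eta\le\frac12$, and start from $s_0=z_0=y_0=0\in\R^n$. When step $t$ requests the index $i$, set
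\begin{equation}\label{rule}
\begin{aligned}
z_t&=\min\{3,\ (1-\eta/n)z_{t-1}+\eta\one_i\}\ \text{ (entrywise)},&\qquad \beta_t&=(3-z_{t,i})/2,\\
s_t&=(1-\vartheta)s_{t-1}+\beta_t\one_i,& y_t&=\sigma s_t+z_t/2 .
\end{aligned}
\end{equation}
Write $d_t=y_t-y_{t-1}$. A fraction $\sigma$ of the jump $\beta_t$ enters the level. The rest will be supplied by the term $\lambda_ko_k$ of Lemma \ref{lem:hide}, which we use only for the gradient oracle. This is the source of the two values of $c$.

\begin{lemma}[Chasing rule]\label{lem:chase}
There are numbers $\sigma^2\le B_1\le\sigma^2+O(\vartheta+\eta)$ and $1\le B_2\le1+O(\vartheta+\eta)$ such that the following holds for every request sequence. The first $t$ requests determine a matrix $0\preceq H_t\preceq O(1/\eta)\,\mathrm{Id}$ and numbers $0\le\Phi_{t,j}\le O(1/\eta)$, and if step $t$ requests $i$, then
\begin{gather}
y_{t,i}-\bar y_t+(1-\sigma)\beta_t\ge1-\tfrac32\vartheta,\qquad \norm{y_t}\le3\sqrt n,\label{A1}\\
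-4\le d_{t,i}-\bar d_t\le\sigma\beta_t+\eta/2+2/n,\label{A2}\\
d_td_t^\top\preceq H_{t-1}-H_t+(B_1/n)\,\mathrm{Id},\label{A3}\\
\beta_t(\beta_t+\eta+2/n)\,\one[j=i]\le\Phi_{t-1,j}-\Phi_{t,j}+B_2/n\qquad\text{for all }j\in[n].\label{A4}
\end{gather}
The implied constants are absolute.
\end{lemma}

Inequality \eqref{A3} is the main point. Whatever the requests, the long-run squared movement along any unit vector is at most about $\sigma^2/n$ per step. This is the amount that uniform requests produce.

\section{A Matching Scheme for Both Oracles}\label{sec:upper}

We now turn Lemma \ref{lem:est} into a method. The proofs for this section are in Appendix \ref{app:upper}.

\subsection{Resting SAGA}

Algorithm \ref{alg} keeps the last $m$ indices in a queue, most recent first, and never samples from the queue. Given a target rate $\rho\in(0,1)$, the index in position $k$ has weight $w_j=\rho^{k-m-1}$, and all other indices have weight $1$. The index just queried thus has weight $\rho^{-m}$, also when $m=0$. Define the matrix $Q_w$ and the number $a$ by
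\[
Q_w[\theta]=-\sum_{j=1}^nw_j\,\omega_j(\theta),\qquad a=\rho^{-m}-1+(n-m)(1-\rho).
\]

\begin{algorithm}[t]
\caption{Resting SAGA}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $m\in\{0,\dots,n-1\}$, $\rho\in(0,1)$, $\tau>1$, initial point $x_0$ and iteration number $K$.
\STATE Set $\theta_j=\nabla r_j(x_0)$ and $p_j=x_0-\theta_j/\ell$ for all $j$. Put $1,\dots,m$ in the queue.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $i$ uniformly outside the queue. Insert it at the front, drop the last index, and update $w$.
\STATE \emph{Gradient oracle:} $y=\frac1\tau X(\theta)+(1-\frac1\tau)(p_i+\theta_i/\ell)$, \ $g=\nabla r_i(y)$, \ $p_i\leftarrow y-g/\ell$.
\STATE \emph{Proximal point oracle:} solve $y+\frac{\tau-1}\ell(\nabla r_i(y)-\theta_i)=X(\theta)$, and set $g=\nabla r_i(y)$.
\STATE $\theta\leftarrow\theta-\frac a2(Q_w^{-1}b_i)\otimes(g-\theta_i)$.
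\ENDFOR
\ENSURE $\hat x=X(\theta)$.
\end{algorithmic}
\end{algorithm}

Each iteration uses either Step 4 or Step 5. The componentwise averaging in Step 4 follows \cite{LZ,ZSC}. For $\tau<\kappa$, Step 5 is one call to $\prox_i^\alpha$ with $\alpha=\ell/(\tau-1)-\mu$. Up to a permutation, $Q_w^{-1}b_i$ is the same vector at every iteration. Its entries agree at all indices other than $i$ outside the queue, so an iteration needs $O(m+1)$ vector operations.

Let $\phi_j$ be the last point at which $f_j$ was evaluated. We use the Lyapunov function
\[
T_k=Q_w[\theta-v]+\sum_{j=1}^nw_j\psi_j .
\]
For the proximal point oracle, $\psi_j=0$. For the gradient oracle, $\psi_j=h_j(\phi_j)-\norm{\nabla h_j(\phi_j)}^2/(2\ell)\ge0$ is the term used in \cite{RMM,ZSC}.

\begin{theorem}\label{thm:upper}
Suppose that $Q_w\succ0$ and $a\,b_i^\top Q_w^{-1}b_i\le4\tau/\ell$ in Step 6. Suppose also that $a\tau=\rho^{-m}$ for the gradient oracle, or that $\tau<\kappa$ for the proximal point oracle. Then $\mE\,T_{k+1}\le\rho\,\mE\,T_k$ against every adaptive oracle.
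\end{theorem}

For $m=0$ the constraints can be solved explicitly. Put
\[
R=\sqrt{(\kappa+n-1)(n-1+1/\kappa)},\qquad F(\tau)=(\kappa+\tau)^2/\kappa+(n-1)(1+\tau)^2 .
\]

\begin{proposition}[Independent sampling]\label{prop:iid}
Let $m=0$. The constraints of Theorem \ref{thm:upper} hold for the following choices.
\begin{itemize}
\item Gradient oracle: $\tau$ is the positive root of $F(\tau)=4n\tau^2$, and $\rho=1-1/(n\tau)$.
\item Proximal point oracle: $\tau=(\kappa+n-1)/R$ and $\rho=1-2/(n+R)$.
\end{itemize}
In both cases $\mE\norm{\hat x-\xs}^2\le\kappa^2\rho^K\norm{x_0-\xs}^2$, and for $\epsilon<1$,
\[
K(\epsilon)\le n+1+\big(n+\sqrt{n\kappa/c}\big)\log(\kappa^2/\epsilon).
\]
\end{proposition}

Together with Theorem \ref{thm:lower}, this proves \eqref{main}. Substituting $n=1$ in the first choice recovers the triple momentum rate. The next result shows that the term $n^{-1/2}$ in Theorem \ref{thm:lower} is necessary.

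\begin{proposition}[Dependent sampling]\label{prop:rest}
Let $n$ exceed an absolute constant, and let $m=\lfloor\sqrt n\rfloor$. For all sufficiently large $\kappa$, depending on $n$, the constraints of Theorem \ref{thm:upper} hold with
\[
\rho=1-\Big(1+\frac1{3\sqrt n}\Big)\sqrt{\frac c{n\kappa}},\qquad \tau=\frac{2\sigma\rho^{-m}}a .
\]
Consequently, as $\epsilon\to0$ and then $\kappa\to\infty$, all limit points of $K(\epsilon)\big/\big(\sqrt{n\kappa/c}\,\log\frac1\epsilon\big)$ lie in the interval $[1-\frac C{\sqrt n},\,1-\frac1{4\sqrt n}]$.
\end{proposition}

\subsection{Tightness on Fixed Objectives}

How much of the lower bound survives when the whole objective is fixed? We give a partial answer for \emph{span methods}. These start from $x_0=0$ and keep their queries and output in the span of the vectors already returned.

\begin{proposition}[Fixed objectives]\label{prop:fixed}
Let $n\ge2$, $\kappa>1$ and $Z=(R-n)/(R+n)$.
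\begin{enumerate}
\item[(i)] There is a quadratic instance on a separable Hilbert space on which every span method with $K$ proximal point calls satisfies $\norm{\hat x-\xs}^2\ge Z^{2K/n+1}\norm{\xs}^2$. If the indices are independent and uniform, then
\[
\mE\norm{\hat x-\xs}^2\ge\Big(1-\frac2{n+R}\Big)^K\norm{\xs}^2 .
\]
\item[(ii)] For every $K$ there is an instance on which every span method with $K$ gradient calls satisfies
\[
\norm{\hat x-\xs}^2\ge\big(1-\sqrt{n/(\kappa+n-1)}\big)^{2K/n}\norm{\xs}^2 .
\]
\end{enumerate}
\end{proposition}

By (i), the proximal rate in Proposition \ref{prop:iid} is exactly optimal for span methods with independent uniform sampling. (Starting from $\theta=0$ removes the initial pass and keeps the rate.) Since $R\sim\sqrt{(n-1)\kappa}$ as $\kappa\to\infty$, the rate in Proposition \ref{prop:rest} is strictly better than that of every such method. Part (ii) combines the function of \cite{DT} with the blocks of \cite{LZ}. We include it only to measure the remaining gap.

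\section{Conclusion}

Against adaptive oracles, the leading constant for ill-conditioned finite sums is $1/\sqrt3$ with gradients and $1/2$ with proximal points. No sampling rule changes these constants, although resting each component changes the next term. These are the limits of any analysis that uses only a fixed shift and the interpolation conditions along the run.

The main limitation is that the oracle of Theorem \ref{thm:lower} reacts to the index sequence. We have not determined the constant for fixed objectives and arbitrary sampling. For span methods, our results place it in $[1/2,1/\sqrt3]$ with gradients and in $[1/4,1/2]$ with proximal points. Any improvement on \eqref{main} there must use information beyond a single run. It could compare runs with different seeds, or use the value of a component at a point where it was not queried, as analyses of SVRG-type methods do. We also leave open the coefficient of $n^{-1/2}$ and the regime $\kappa=O(n)$. Like BS-SAGA, our scheme stores $O(n)$ vectors.

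\appendix

\section{Proofs of the technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Write $b_i(e)=X(e)-(1+\tau)e_i/\ell$. Expanding gives
\begin{align*}
Q[e^+]&=Q[e]-a\innr{b_i(e),\Delta}+\tfrac{a^2}4\,b_i^\top Q^{-1}b_i\,\norm\Delta^2,\\
I&=\omega_i(e)+\innr{b_i(e),\Delta}-\tfrac\tau\ell\norm\Delta^2 .
\end{align*}
Add $a$ times the second identity to the first and use the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Write $g(p)=\sum_jp_jg_j$. Each $r^k$ is the conjugate of the closed, $1/\ell$-strongly convex function
\[
g\mapsto\norm g^2/(2\ell)-\max\big\{\textstyle\sum_jp_j\Gamma_j:\ p\text{ in the simplex},\ g(p)=g\big\}.
\]
So $r^k$ is convex and $\ell$-smooth, and $\nabla r^k(x)=g(p)$ for every maximizer $p$.

The objective defining $r(\xs)$ is concave in $p$. Its derivative at vertex $N+1$ toward vertex $k$ is $\Gamma_k+\innr{g_k-v,\xs-v/\ell}$, which is nonpositive by \eqref{H2}. Hence vertex $N+1$ is a maximizer. This gives $r(\xs)$ and $\nabla r(\xs)$.

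Now take $x\in S_k$ with $\lambda_k\innr{o_k,x}=0$, and take any $p$ in the simplex. Let $\gamma=\sum_{j>k}p_j$, and obtain $p'$ by moving this mass to index $k$. Since $P_kg_j=g_k+\lambda_ko_k$ for $j>k$, and $g_j\in S_k^-$ for $j<k$,
\[
P_kg(p)=g(p')+\gamma\lambda_ko_k,\qquad \innr{g(p'),o_k}=p'_k\big(\innr{o_k,v}-\lambda_k\big).
\]
Thus $\innr{g(p),x}=\innr{g(p'),x}$, and \eqref{H1} gives
\[
\norm{g(p)}^2\ge\norm{P_kg(p)}^2\ge\norm{g(p')}^2-2\gamma\ell(\Gamma_k-\Gamma_{k+1}).
\]
The $\Gamma_j$ are nonincreasing, so $\sum_jp_j'\Gamma_j\ge\sum_jp_j\Gamma_j+\gamma(\Gamma_k-\Gamma_{k+1})$. Therefore $p'$ is at least as good as $p$. The problems defining $r(x)$ and $r^k(x)$ have a common maximizer, which proves the last claim.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:chase}}

Write $z_t=(1-\eta/n)z_{t-1}+u_t\one_i$. Then $0\le u_t\le\eta$, and $u_t=\eta$ whenever $\beta_t>0$. Since $0\le\beta_t\le\frac32$ and $z_{t-1}\le3$,
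\begin{equation}\label{jump}
\beta_t\le\frac{3u_t}{2\eta},\qquad u_t\one[j=i]\le z_{t,j}-z_{t-1,j}+\frac{3\eta}n .
\end{equation}
Induction on $t$, using $\vartheta\ge\eta/n$ for the third item, gives
\begin{equation}\label{basic}
0\le z_t\le3,\qquad \bar z_t\le1,\qquad 0\le s_t\le\frac3{2\eta}z_t,\qquad \sum_js_{t,j}\le\frac3{2\vartheta}.
\end{equation}

\medskip\noindent{\bf Proof of \eqref{A1} and \eqref{A2}.} We have $y_{t,i}+(1-\sigma)\beta_t\ge\beta_t+z_{t,i}/2=\frac32$ and $\bar y_t\le\frac12+\frac32\vartheta$. Both $\norm{s_t}$ and $\norm{z_t}/2$ are at most $\frac32\sqrt n$. This proves \eqref{A1}. Next,
\[
d_t=(\sigma\beta_t+u_t/2)\one_i-\big(\sigma\vartheta s_{t-1}+\tfrac\eta{2n}z_{t-1}\big).
\]
By \eqref{basic}, this is a difference of two nonnegative vectors whose entries each sum to at most $2$. So $|\bar d_t|\le2/n$ and $-2\le d_{t,i}\le\sigma\beta_t+\eta/2$, which proves \eqref{A2}.

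\medskip\noindent{\bf Proof of \eqref{A4}.} Let $\Psi(z)=(3-z)^3/(12\eta)$ and $z'=(1-\eta/n)z_{t-1,j}$. Because $z(3-z)^2\le4$ on $[0,3]$,
\[
\Psi(z')-\Psi(z_{t-1,j})\le\frac{\eta z_{t-1,j}}n\cdot\frac{(3-z')^2}{4\eta}=\frac{z'(3-z')^2}{4(n-\eta)}\le\frac1{n-\eta}.
\]
If $j=i$ and $\beta_t>0$, then $z_{t,j}=z'+\eta$ and $\Psi(z')-\Psi(z_{t,j})\ge\beta_t^2$. In all other cases this difference is nonnegative. Hence
\begin{equation}\label{quota}
\beta_t^2\,\one[j=i]\le\Psi(z_{t-1,j})-\Psi(z_{t,j})+\frac1{n-\eta}.
\end{equation}
Together with \eqref{jump}, this gives \eqref{A4} for
\[
\Phi_{t,j}=\Psi(z_{t,j})+\frac{3(\eta+2/n)}{2\eta}(3-z_{t,j}),\qquad B_2=\frac n{n-\eta}+\frac92\Big(\eta+\frac2n\Big).
\]

\medskip\noindent{\bf Proof of \eqref{A3}.} Let $\dot s=s_t-s_{t-1}$ and $\dot z=z_t-z_{t-1}$. Taking the outer square of $\beta_t\one_i=\dot s+\vartheta s_{t-1}$ gives
\[
(1-\vartheta)\dot s\dot s^\top+\vartheta^2s_{t-1}s_{t-1}^\top=\beta_t^2\one_i\one_i^\top+\vartheta\big(s_{t-1}s_{t-1}^\top-s_ts_t^\top\big).
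\]
From $\dot z=u_t\one_i-(\eta/n)z_{t-1}$, $\norm{z_{t-1}}^2\le9n$ and \eqref{jump},
\[
\dot z\dot z^\top\preceq2\eta u_t\one_i\one_i^\top+\frac{18\eta^2}n\mathrm{Id}\preceq2\eta\diag(\dot z)+\frac{24\eta^2}n\mathrm{Id}.
\]
Young's inequality gives $d_td_t^\top\preceq(1+\eta)\sigma^2\dot s\dot s^\top+\frac1{2\eta}\dot z\dot z^\top$. Put $\chi=\sigma^2(1+\eta)/(1-\vartheta)$. Combining these bounds with \eqref{quota} proves \eqref{A3} for
\[
H_t=\chi\big(\diag\Psi(z_t)+\vartheta s_ts_t^\top\big)+\diag(3-z_t),\qquad B_1=\frac{\chi n}{n-\eta}+12\eta .
\]
Finally, \eqref{basic} gives $\vartheta\norm{s_t}^2\le\frac9{2\eta}\cdot\frac32$, so $\norm{H_t}=O(1/\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Take $x_0=0$ and apply the rule \eqref{rule} with $\eta=(n/\kappa)^{1/4}$, so that $\varsigma=\vartheta+\eta$. Assume $C>24$. Since $C\varsigma\le1$, we have $n\delta\le4\eta^2<\eta/6$. All implied constants below are independent of $C$. Put
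\[
\pi_t=(1+\delta)^{-t},\qquad \nu=2\mu/\delta .
\]

\noindent{\bf Step 1: a decreasing sequence of Gram matrices.} Define the $(n+1)\times(n+1)$ matrices
\[
M_t=\begin{pmatrix}\frac{1+\eta}\delta&y_t^\top\\[2pt] y_t&\frac{(1+\eta)B_1}{n\delta}\mathrm{Id}+H_t\end{pmatrix},\qquad
J=\begin{pmatrix}1&0\\0&\frac{B_1}n\mathrm{Id}\end{pmatrix}.
\]
By \eqref{A1} and $B_1\ge\frac14$, we have $\delta^2\norm{y_t}^2\le9n\delta^2<\eta^2B_1/n$. A Schur complement then shows that $\delta M_t\succ J$. By \eqref{A3},
\[
(1+\delta)M_{t-1}-M_t-\binom1{-d_t}\binom1{-d_t}^{\!\top}\succeq\delta M_{t-1}-J\succ0 .
\]
Set $\Lambda=\diag(1,\nu,\dots,\nu)$, $G_t=\pi_t\Lambda M_t\Lambda$ and $q_t=\sqrt{\pi_t}\binom1{-\nu d_t}$. Then
\begin{equation}\label{gram}
G_t\succ0,\qquad G_{t-1}-G_t-q_tq_t^\top\succ0 .
\end{equation}
There are finitely many request sequences of length at most $K$. So the second matrix in \eqref{gram} is at least $\gamma_0\mathrm{Id}$, for some $\gamma_0>0$ that does not depend on $d$.

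\medskip\noindent{\bf Step 2: the oracle.} Before the run, draw $V=(\xs,U_1,\dots,U_n)$ uniformly among the $d\times(n+1)$ matrices with $V^\top V=G_0$. Fix the shift by
\[
v_j=U_j-\bar U-\mu\xs,\qquad r_j(\xs)=\innr{v_j,\xs}-\norm{v_j}^2/(2\ell).
\]
The gradients $\nabla f_j(\xs)=U_j-\bar U$ sum to zero, as they must.

The oracle maintains a subspace $S_t$, starting from $S_0=\{0\}$, such that $P_t^\perp V$ has Gram matrix $G_t$. Here $P_t$ projects onto $S_t$ and $P_t^\perp=\mathrm{Id}-P_t$. Suppose that call $t$ has index $i$ and point $x$. Let $S'=S_{t-1}+\spn\{x\}$. Let $V'$ be the projection of $V$ onto $S'^\perp$, and let $G'$ be its Gram matrix. If $G'-G_t-q_tq_t^\top$ is not positive definite, the oracle \emph{gives up}, and its later answers are described in Step 4.

Otherwise, let $A$ consist of the $n+1$ columns of $(G'-G_t-q_tq_t^\top)^{1/2}$ followed by $q_t$. Then $AA^\top=G'-G_t$. Draw an orthonormal $(n+2)$-frame $O$ in $S'^\perp$, uniformly subject to $V'^\top O=A$. Such frames exist for large $d$. Indeed, take any frame $O$ in $S'^\perp$, and a matrix $W$ with Gram matrix $G_t$ whose columns are orthogonal to $S'$ and $O$. Then $OA^\top+W$ has Gram matrix $G'$, so an orthogonal map of $S'^\perp$ sends it to $V'$. The admissible frames form one orbit of the orthogonal maps of $S'^\perp$ that fix $V'$, and ``uniformly'' refers to the invariant measure on this orbit.

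Let $o_t$ be the last column of $O$. Obtain $S_t^-$ by adding the other columns to $S'$, and $S_t$ by adding $o_t$ as well. The residual Gram matrix is now $G_t$, and
\begin{equation}\label{coords}
\innr{o_t,\xs}=\sqrt{\pi_t},\qquad -\innr{o_t,v_i}=\nu\sqrt{\pi_t}\,\big(d_{t,i}-\bar d_t+\delta/2\big).
\end{equation}
Define
\[
\lambda_t=(1-\sigma)\nu\sqrt{\pi_t}\,\beta_t,\qquad
\Gamma_{t,j}=\frac{(1-\sigma)\nu^2\pi_t}\ell\Big(\Phi_{t,j}+\frac{B_2}{n\delta}\Big).
\]
Append to component $i$ the vector $g_t=P_tv_i-\lambda_to_t$, with constant $\Gamma_{t-1,i}$. If this is the $k$th call to component $i$, answer it according to $r^k+\frac\mu2\norm\cdot^2$, where $r^k$ is built from its $k$ vectors and constants as in Lemma \ref{lem:hide}.

\medskip\noindent{\bf Step 3: the hypotheses of Lemma \ref{lem:hide}.} By \eqref{A4},
\begin{align*}
\ell(\Gamma_{t-1,j}-\Gamma_{t,j})&=(1-\sigma)\nu^2\pi_t\big((1+\delta)\Phi_{t-1,j}-\Phi_{t,j}+B_2/n\big)\\
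&\ge(1-\sigma)\nu^2\pi_t\,\beta_t(\beta_t+\eta+2/n)\,\one[j=i].
\end{align*}
By \eqref{A2}, \eqref{coords} and $\delta\le\eta$, we have $\lambda_t-\innr{o_t,v_i}\le\nu\sqrt{\pi_t}(\beta_t+\eta+2/n)$. Every later constant of component $i$ is at most $\Gamma_{t,i}$. Hence \eqref{H1} holds.

Condition \eqref{H2} reads
\begin{equation}\label{lever}
\innr{P_t^\perp v_i,\xs}+\lambda_t\innr{o_t,\xs}\ \ge\ \frac1\ell\Big(\norm{P_t^\perp v_i}^2+\lambda_t\innr{o_t,v_i}+\ell\,\Gamma_{t-1,i}\Big).
\end{equation}
Reading the inner products from $G_t$ and using \eqref{A1}, the left side equals
\[
\nu\pi_t\Big(y_{t,i}-\bar y_t-\frac{1+\eta}2+(1-\sigma)\beta_t\Big)\ge\frac{\nu\pi_t}2(1-3\varsigma).
\]
For the right side, the coefficient vector of $U_i-\bar U$ has norm at most $1$. Therefore
\[
\norm{P_t^\perp v_i}\le\nu\sqrt{\pi_t}\Big(\sqrt{\tfrac{(1+\eta)B_1}{n\delta}+\norm{H_t}}+\sqrt\delta\Big).
\]
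Since $n\delta=O(\eta^2)$, Lemma \ref{lem:chase} and \eqref{coords} give
\[
\norm{P_t^\perp v_i}^2\le\nu^2\pi_t\frac{\sigma^2+O(\varsigma)}{n\delta},\qquad
\lambda_t\innr{o_t,v_i}\le3\nu^2\pi_t,\qquad
\ell\,\Gamma_{t-1,i}\le\nu^2\pi_t\frac{1-\sigma+O(\varsigma)}{n\delta}.
\]
Now use $\sigma^2+1-\sigma=c/4$, $\nu/\ell=2/((\kappa-1)\delta)$ and $1/\kappa\le\eta^4$. The right side of \eqref{lever} is at most
\[
\frac{\nu\pi_t}2\cdot\frac{c\,(1+C_0\varsigma)}{n\kappa\delta^2}=\frac{\nu\pi_t}2\cdot\frac{1+C_0\varsigma}{(1+C\varsigma)^2}
\]
for an absolute constant $C_0$. Choose $C=\max\{25,C_0\}$. Then $(1+C\varsigma)(1-3\varsigma)\ge1$, and \eqref{lever} follows.

\medskip\noindent{\bf Step 4: consistency.} At the end of the run, or on giving up, let $r_j$ be the function $r^{N+1}$ of Lemma \ref{lem:hide} for component $j$. Put $f_j=r_j+\frac\mu2\norm\cdot^2$. This is an instance of \eqref{prob} with the prescribed shift. An oracle that has given up answers all remaining calls from this instance.

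The point of call $t$ lies in $S_t^-$, so by Lemma \ref{lem:hide} the value and gradient returned were those of $f_i$. For the proximal point oracle we have $\lambda_t=0$. The returned point $y$ satisfies $(\alpha+\mu)y=\alpha x-\nabla r^k(y)$. All gradients of $r^k$ lie in $S_t$, so $y\in S_t$. Hence $\nabla r_i(y)=\nabla r^k(y)$, and $y=\prox_i^\alpha(x)$. Thus, for each fixed $V$, we have defined an adaptive oracle.

\medskip\noindent{\bf Step 5: the error.} Let $\mathcal F_t$ contain the method's seed, the first $t$ queries and frames, and $P_tV$. These data determine the first $t$ answers. We claim that, until the oracle gives up, the conditional law of $P_t^\perp V$ given $\mathcal F_t$ is invariant under the orthogonal maps of $S_t^\perp$.

This holds for $t=0$. Given $\mathcal F_{t-1}$, the next query and $S'$ are fixed. Conditioning also on the projection of $V$ onto $S'$ determines $G'$ and leaves the law of $V'$ invariant in $S'^\perp$. The frame is drawn equivariantly, so the law of $(V',O)$ is invariant too. Conditioning on $O$ preserves invariance under the maps that fix $O$. This proves the claim.

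It follows that $G_{t-1}-G'\succeq0$ has conditional expected trace at most $\operatorname{tr}G_0/\dim S_{t-1}^\perp$. Also $\dim S_t\le t(n+3)$. By \eqref{gram} and Markov's inequality, the oracle gives up with probability at most
\[
\frac{K\operatorname{tr}G_0}{\gamma_0\,(d-K(n+3))},
\]
which is below $\frac12$ for large $d$.

If the oracle does not give up, then $\hat x$ and $P_K\xs$ are determined by $\mathcal F_K$. The vector $P_K^\perp\xs$ has conditional mean zero and squared norm $\pi_K\norm{\xs}^2$. Therefore $\mE\norm{\hat x-\xs}^2\ge\frac12\pi_K\norm{\xs}^2$. Since $\norm{\xs}^2=(1+\eta)/\delta$ is constant, the same bound holds for some fixed $V$. The bound on $K(\epsilon)$ follows from $\log(1+\delta)\le\delta$. \qed

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

Consider one iteration, and mark updated quantities by $+$. Let $e=\theta-v$ and $\Delta=g-\theta_i$, so that $\nabla h_i(y)=e_i+\Delta$. Let $I$ be as in \eqref{defI}. We first show that
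\begin{equation}\label{psi}
w_i^+\psi_i^+\le(w_i^+-a)\psi_i+aI .
\end{equation}

For the proximal point oracle, Step 5 gives $y-\xs-\nabla h_i(y)/\ell=X(e)-(e_i+\tau\Delta)/\ell$. Adding \eqref{interp} for the pairs $(y,\xs)$ and $(\xs,y)$ shows that $I\ge0$, which is \eqref{psi}.

For the gradient oracle, put $p(x)=x-\nabla r_i(x)/\ell$ and $\psi(x)=h_i(x)-\norm{\nabla h_i(x)}^2/(2\ell)$. Then \eqref{interp} is equivalent to
\[
\psi(y)\le\psi(x)+\innr{\nabla h_i(y),p(y)-p(x)} .
\]
Apply this with $x=\phi_i$ and weight $\tau-1$, and with $x=\xs$ and weight $1$. Step 4 gives
\[
\tau p(y)-(\tau-1)p(\phi_i)-p(\xs)=X(e)-(e_i+\tau\Delta)/\ell .
\]
Hence $\tau\psi_i^+\le(\tau-1)\psi_i+I$. Multiplying by $a$ proves \eqref{psi}, because $a\tau=\rho^{-m}=w_i^+$.

Lemma \ref{lem:est} with $Q=Q_{w^+}$, combined with \eqref{psi}, now gives
\[
T_{k+1}\le\sum_j\big(w_j^+-a\one[j=i]\big)\big(\psi_j-\omega_j(e)\big).
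\]
The right side does not depend on the new answer. For $j$ in the queue, $w_j^+=\rho w_j$. For $j$ outside the queue, the conditional expectation of its coefficient is
\[
1+\frac{\rho^{-m}-1-a}{n-m}=\rho=\rho w_j .
\]
So the conditional expectation of $T_{k+1}$ is at most $\rho T_k$. \qed

\subsection{Proof of Proposition \ref{prop:iid}}

For $m=0$ all weights equal $1$ and $a=n(1-\rho)$. In the coordinates $X=X(\theta)$ and $\theta_j-\bar\theta$,
\[
Q_w[\theta]=\frac{n\mu L}\ell\norm X^2+\frac1\ell\sum_j\norm{\theta_j-\bar\theta}^2,\qquad
b_i(\theta)=\frac{L+\mu\tau}\ell X-\frac{1+\tau}\ell(\theta_i-\bar\theta).
\]
Hence $Q_w\succ0$ and $b_i^\top Q_w^{-1}b_i=F(\tau)/(n\ell)$. The constraint becomes $(1-\rho)F(\tau)\le4\tau$, where
\[
F(\tau)=(\kappa+n-1)+2n\tau+(n-1+1/\kappa)\tau^2 .
\]
Both choices make it an equality.

For the gradient oracle, $a\tau=1$. Also $F(\tau)-4n\tau^2$ is positive at $\tau=1$ and negative at $\tau=1+\sqrt{\kappa/(3n)}$, so the root lies between these values. For the proximal point oracle, $\tau^2=(\kappa+n-1)/(n-1+1/\kappa)\in(1,\kappa^2)$ and $R\le n+\sqrt{n\kappa}$. In both cases $1/(1-\rho)\le n+\sqrt{n\kappa/c}$.

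Initially $e_j=\nabla h_j(x_0)$. Smoothness gives $T_0\le n(\ell+\ell^2/\mu)\norm{x_0-\xs}^2=n\ell\kappa\norm{x_0-\xs}^2$. Moreover $T_K\ge(n\mu L/\ell)\norm{\hat x-\xs}^2$. Theorem \ref{thm:upper} gives the error bound, and counting the $n$ initial calls gives the bound on $K(\epsilon)$. \qed

\subsection{Proof of Proposition \ref{prop:rest}}

Fix $n$, write $D=\sqrt c\,(1+\frac1{3\sqrt n})$, and let $\kappa\to\infty$. Then $a\sim D\sqrt{n/\kappa}$ and $\tau\sim(2\sigma/D)\sqrt{\kappa/n}$. So $1<\tau<\kappa$ eventually, and $a\tau=\rho^{-m}$ for the gradient oracle.

Relabel the indices so that the queue is $1,\dots,m$ and $i=1$. The remaining constraints concern matrices only, so we may take $\theta\in\R^n$. Use the coordinates
\[
\xi=\sqrt{n\mu}\,X(\theta),\qquad u_j=(\theta_j-\bar\theta)/\sqrt\ell,\qquad \textstyle\sum_ju_j=0 .
\]
Let $\zeta$ be the vector with entries $\max\{0,m+1-j\}/n$, minus its mean. Coefficientwise, $\omega_j=\sqrt{(\kappa-1)/n}\,\xi u_j+O(1)$. For $j\le m$, we have $w_j-1\sim(m+1-j)D/\sqrt{n\kappa}$. Therefore
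\begin{align*}
Q_w[\theta]&\ \to\ \xi^2+\norm u^2-D\xi\innr{\zeta,u}=\big(1-\tfrac{D^2}4\norm\zeta^2\big)\xi^2+\norm{u'}^2,\\
\sqrt{n\mu}\,b_1(\theta)&\ \to\ \xi-\tfrac{2\sigma}Du_1=(1-\sigma\zeta_1)\xi-\tfrac{2\sigma}Du_1',
\end{align*}
where $u'=u-\frac D2\xi\zeta$ also has zero sum.

For $m=\lfloor\sqrt n\rfloor$, direct summation gives
\[
\zeta_1=\frac1{\sqrt n}+O(1/n),\qquad \norm\zeta^2=\frac1{3\sqrt n}+O(1/n).
\]
So for large $n$ the limiting form is positive definite, and
\[
\frac{a\ell\,b_1^\top Q_w^{-1}b_1}{4\tau}\ \to\ \frac1{8\sigma}\left(\frac{D^2(1-\sigma\zeta_1)^2}{1-D^2\norm\zeta^2/4}+4\sigma^2\Big(1-\frac1n\Big)\right).
\]
Since $8\sigma-4\sigma^2=c$, this limit is below $1$ provided that
\[
\frac{D^2}c\Big((1-\sigma\zeta_1)^2+\frac c4\norm\zeta^2\Big)<1 .
\]
The left side equals $1+(\frac23-2\sigma+\frac c{12})n^{-1/2}+O(1/n)$. The coefficient is $-\frac1{12}$ for the gradient oracle and $-1$ for the proximal point oracle. So the constraints hold for large $n$ and then large $\kappa$.

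As $Q_w\succ0$, Theorem \ref{thm:upper} gives $\mE\norm{\hat x-\xs}^2\le C'\rho^K\norm{x_0-\xs}^2$, where $C'$ depends only on $n$ and $\kappa$. Together with Theorem \ref{thm:lower}, this proves the statement about limit points. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

{\bf (i)} Note that $R^2-n^2=(n-1)(\kappa-1)^2/\kappa$, so $0<Z<1$. Index the coordinates by the nonempty words over $[n]$ in which adjacent letters differ. For the empty word use the constant $x_\emptyset=1$. Given $\alpha^2+\beta^2=1$, let
\[
f_j(x)=\frac\ell2\sum_{W\text{ not ending in }j}(\alpha x_{Wj}-\beta x_W)^2+\frac\mu2\norm x^2 .
\]
For fixed $j$ the pairs $\{W,Wj\}$ are disjoint. Hence $f_j$ is $L$-smooth and $\mu$-strongly convex.

Let $q=\sqrt{Z/(n-1)}$. The square-summable vector $\xs_W=q^{|W|}$ minimizes $f$ exactly when
\[
(\beta-\alpha q)\big(\alpha-(n-1)\beta q\big)=\frac{nq}{\kappa-1}.
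\]
The left side is a quadratic form in $(\alpha,\beta)$. The right side is one of its eigenvalues, because
\[
\Big(q+\frac{nq}{\kappa-1}\Big)\Big((n-1)q+\frac{nq}{\kappa-1}\Big)=\frac{ZR^2}{R^2-n^2}=\frac{(1+Z)^2}4 .
\]
Take $(\alpha,\beta)$ to be a corresponding unit eigenvector.

Consider the words that are subsequences of the first $t$ indices $i_1,\dots,i_t$. For $j=i_t$, each pair $\{W,Wj\}$ lies entirely inside or entirely outside this set. By induction, all vectors returned in the first $t$ calls are supported on this set.

Draw an infinite word whose first letter is uniform and whose later letters are uniform among those differing from their predecessor. Let $Y$ be the length of its longest prefix that is a subsequence of $i_1,\dots,i_K$. Words of length $k$ carry a fraction $(1-Z)Z^{k-1}$ of $\norm{\xs}^2$. So for every index sequence,
\[
\norm{\hat x-\xs}^2\ge\mE_{\rm word}[Z^Y]\,\norm{\xs}^2 .
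\]

If the indices are independent and uniform, then $Y$ is binomial with parameters $K$ and $1/n$. Thus $\mE Z^Y=(1-\frac{1-Z}n)^K=(1-\frac2{n+R})^K$.

For an arbitrary index sequence, append $1,\dots,n$ repeatedly and match the word greedily. The possible next letters have distinct waiting times. So each waiting time, capped at $n-1$, has conditional mean at least $n/2$. The first $Y+1$ capped waiting times sum to at most $K+n$, and $Y+1$ is a bounded stopping time. Hence $\mE_{\rm word}Y\le2K/n+1$, and Jensen's inequality completes the proof.

\medskip\noindent{\bf (ii)} Put $\mu'=n\mu$, $L'=\ell+\mu'$, $q=1-\sqrt{\mu'/L'}$ and $\lambda=q\sqrt{\mu'L'}$. Let $o_1,\dots,o_{K+1}$ be an orthonormal basis of $\R^{K+1}$. Apply Lemma \ref{lem:hide} with $N=K$, $S_k=\spn\{o_1,\dots,o_k\}$, the point
\[
x^\circ=\sum_{k\le K}q^ko_k+\frac{q^{K+1}}{\sqrt{1-q^2}}\,o_{K+1}
\]
in place of $\xs$, and
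\[
v=-\mu'x^\circ,\qquad \lambda_k=\lambda q^k,\qquad \Gamma_k=\frac{\lambda(\lambda+\mu')q^{2k}}{\ell(1-q^2)}.
\]
Condition \eqref{H1} is immediate. Condition \eqref{H2} holds with equality, because $L'\lambda=(\lambda+\mu')(\lambda+L'q^2)$.

On $n$ copies of $\R^{K+1}$, let $f_j(x)=r(x^{(j)})+\frac\mu2\norm x^2$. Every block of $\xs$ equals $x^\circ$. By Lemma \ref{lem:hide}, after $K_j$ calls to component $j$, block $j$ of every available vector lies in $S_{K_j}$, where $S_0=\{0\}$. The relative squared error is therefore at least $\frac1n\sum_jq^{2K_j}\ge q^{2K/n}$. \qed

\end{document}
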